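# Orthogonal Greedy Learning with the Gaussian Kernel Attains the Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The orthogonal greedy algorithm (OGA) builds a kernel predictor one atom at a time, and its accuracy depends on when it is stopped. Xu, Lin, Fang, and Li (2016) obtained the risk bound $O(\sqrt{\log n/n})$ after $O(\sqrt{n/\log n})$ steps. We determine the exact rate under their approximation condition for the Gaussian kernel in $p$ dimensions, when the design density is bounded above and below on a cube. Stopped by a rule without tuning constants, the unmodified OGA takes $O((\log n/\log\log n)^p)$ steps and has risk $O((\log n/\log\log n)^p/n)$. A matching lower bound holds for all estimators. The main step is an oracle inequality free of the factor $\log n$ usually paid for selecting atoms. With validation, the same fixed kernel attains the exact Hölder minimax rates for all smoothness levels $s>p^2-p/2$. For general nondegenerate kernels we obtain the rate $(\log n/n)^{2/3}$.

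**Key words and phrases:** Early stopping; Gaussian kernel; Greedy algorithms; Minimax rate; Nonparametric regression.

## 1 Introduction

Kernel predictors with few terms are attractive for large samples because they are cheap to store and evaluate. Let $z=\{(y_i,x_i)\}_{i=1}^n$ be independent copies of $(Y,X)$, where $|Y|\le M$ and $X$ has law $\rho$ on a compact set $\mathcal X\subset\mathbb R^p$. Write $f^*(x)=E(Y\mid X=x)$ and $\varepsilon=Y-f^*(X)$. The generalization error of a predictor $f$ is $\mathcal L(f)=\|f-f^*\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2(\rho)$ norm. Given a continuous positive semidefinite kernel $K$, OGA selects sections $K_{x_i}=K(x_i,\cdot)$ successively and refits by least squares after each selection.

Barron et al. (2008) proved the rate $\sqrt{\log n/n}$ for greedy learning of targets that are close to expansions with bounded $\ell_1$ norm. Xu et al. (2016, Theorem 2) obtained this rate for the sample dependent kernel dictionary, stopping after order $\sqrt{n/\log n}$ steps, and suspected that it was nearly optimal. Siegel and Xu (2022) and Li and Siegel (2024) later proved faster deterministic bounds for dictionaries whose convex hull has small entropy. Ing (2020) and Stankewitz (2022) obtained optimal stopping results for well-conditioned linear models, a setting that excludes Gaussian kernel dictionaries. For linear spectral methods with a fixed Gaussian kernel, Lin and Reimherr (2025) proved Sobolev minimax rates under conditions on the eigenfunctions.

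The standard statistical analysis of OGA takes a union bound over the possible active sets, which costs $k\log n/n$ for $k$ steps. A sharper approximation bound does not remove this logarithm. Bounds based on the size of the coefficients are not directly available either, because OGA coefficients can be arbitrarily large (Siegel and Xu (2022), Proposition 1). Berná, Falcó, and Mondéjar (2026) constrain the least squares step because of this difficulty.

In this paper we show that, for the Gaussian kernel used in the experiments of Xu et al. (2016), greedy selection costs only a constant factor. Neither the selection step nor the refit is changed. Let
$$\ell_n=\min\{m\in\mathbb N:m^m\ge n\}\sim\frac{\log n}{\log\log n}.$$
Under the approximation condition of Xu et al., the bounds compare as follows.

| Setting | Steps | Risk |
|---|---|---|
| Xu et al. (2016) | $\sqrt{n/\log n}$ | $\sqrt{\log n/n}$ |
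| Nondegenerate kernel (Proposition 1) | $(n/\log n)^{1/3}$ | $(\log n/n)^{2/3}$ |
| Gaussian kernel, any design (Theorem 2) | $\ell_n^p$ | $\ell_n^p\log n/n$ |
| Gaussian kernel, regular design (Theorem 2) | $\ell_n^p$ | $\ell_n^p/n$, minimax |

The two middle rows adapt the volume argument of Siegel and Xu and use the usual union bound. The last row, and the oracle inequality behind it, are our main contribution.

The proof uses two observations. First, greedy selection produces a unit triangular matrix with bounded entries, as in the empirical interpolation method (Barrault et al. (2004)). Its determinant shows that only a vanishing fraction of the fitted directions can be severely ill conditioned. Second, after division by a fixed weight, the fitted space is translation invariant, so these directions can be reproduced by a filter of small norm. Reproducing filters and their Fourier $\ell_1$ bounds come from Juditsky and Nemirovski (2009), Ostrovsky et al. (2016), and Ostrovskii (2024). Chen and Price (2019) use a related argument with translates. Here we apply these ideas modulo polynomials.

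Section 2 gives the termination rule and the results. Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Termination and Risk of OGA

### 2.1 The OGA Framework

Put $\langle f,g\rangle_n=n^{-1}\sum_if(x_i)g(x_i)$, with norm $\|\cdot\|_n$. Functions are identified with their vectors of sample values when needed. The dictionary is
$$\mathcal D_z=\{K_{x_i}/\|K_{x_i}\|_n:\ \|K_{x_i}\|_n>0\}.$$
For $h\in\operatorname{span}\mathcal D_z$, let $\|h\|_{\ell_1}$ be the least sum of absolute coefficients in an expansion of $h$.

**Algorithm 1 (OGA).** Start with $f_0=0$ and $\mathbf r_0=\mathbf y=(y_1,\dots,y_n)$. For $k=1,2,\dots$:

- **a.** Choose $g_k\in\mathcal D_z$ maximizing $|\langle\mathbf r_{k-1},g\rangle_n|$, and call the maximum $a_k$.
- **b.** Let $f_k$ be the least squares fit to $\mathbf y$ from $\operatorname{span}\{g_1,\dots,g_k\}$.
- **c.** Set $\mathbf r_k=\mathbf y-f_k$.

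The prediction is $\hat f_k=T_Mf_k$, the truncation of $f_k$ to $[-M,M]$. Ties may be broken by any measurable rule. If all correlations vanish, the path is constant from then on.

### 2.2 Termination Strategy

For an integer $m\ge\ell_n$, we stop at
$$k_m=\min\Big\{k\ge0:\max_{g\in\mathcal D_z}|\langle\mathbf r_k,g\rangle_n|\le\lambda_m\Big\},\qquad\lambda_m=m^{-(p+3)m}.\tag{1}$$
This rule uses only the correlations already computed in step a. Correlation thresholds are a familiar device; see Zhang (2009) and Cai and Wang (2011). The threshold in (1), however, is far below the noise level $n^{-1/2}$.

We use the following conditions.

- **A1.** For fixed $B>0$ and $r>1/2$, with probability at least $1-1/n$ there is an $h'\in\operatorname{span}\mathcal D_z$ with $\|h'\|_{\ell_1}\le B$ and $\sup_{\mathcal X}|f^*-h'|\le Bn^{-r}$.
- **A2.** $\mathcal X\subset Q=[-1,1]^p$ and $K(x,x')=\exp(-|x-x'|^2/\tau^2)$ for a fixed $\tau>0$.
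- **A3.** $\mathcal X=Q$, and $\rho$ has a density bounded above and below by positive constants.

A1 is Condition C3 of Xu et al. (2016), with a small probability of failure allowed. The inclusion in A2 can always be arranged by rescaling. Constants $c,C$ may depend on $p$, $M$, the kernel and the constants in the assumptions in force, but not on $n$ or $m$. All statements are for sufficiently large $n$.

### 2.3 An Oracle Inequality

Let $w(x)=\exp(-|x|^2/\tau^2)$. Let $\mathcal P_m$ be the polynomials of degree less than $m$ in each variable, and put $W_m=w\mathcal P_m$, a space of dimension $m^p$. With $\|\cdot\|_\infty$ the supremum norm on $Q$, define
$$e_m=\min\{\|f^*-h\|_\rho:\ h\in W_m,\ \|h\|_\infty\le2^mM\}.$$

**Theorem 1.** *Assume A2 and let $m\ge\ell_n$.*

*(i) For every sample, $k_m\le Cm^p$. For every design distribution,*
$$E\mathcal L(\hat f_{k_m})\le C\{e_m^2+m^p\log n/n\}.$$

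*(ii) If A3 holds and $m^{2p^2}\le n/\log^2n$, then*
$$E\mathcal L(\hat f_{k_m})\le C\{e_m^2+m^p/n\}.$$

In (ii), the stochastic term has the same order as that of a fixed linear model of dimension $m^p$, although OGA uses the responses to choose among $n$ atoms.

### 2.4 Convergence Rate

Under A1 we take $m=2\ell_n$. The threshold then depends only on $n$ and $p$.

**Theorem 2.** *Assume A2 and put $k^*=k_{2\ell_n}$, so that $k^*\le C\ell_n^p$.*

*(i) Under A1, $E\mathcal L(\hat f_{k^*})\le C\ell_n^p\log n/n$. Under A1 and A3,*
$$E\mathcal L(\hat f_{k^*})\le\frac Cn\Big(\frac{\log n}{\log\log n}\Big)^p.$$

*(ii) Fix $M,B>0$, $r>1/2$ and any $\rho$ satisfying A3. Then*
$$\inf_{\tilde f}\ \sup E\mathcal L(\tilde f)\ge\frac cn\Big(\frac{\log n}{\log\log n}\Big)^p.$$
*The infimum is over all estimators, and the supremum is over all laws with marginal $\rho$ that satisfy $|Y|\le M$ and A1. The bound persists if $\varepsilon$ is required to be independent of $X$.*

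For other kernels, positive semidefiniteness already improves the exponent $1/2$.

**Proposition 1.** *Let $K$ be any continuous positive semidefinite kernel with $\inf_{x\in\mathcal X}\|K_x\|_\rho>0$. Under A1, the choice $k=\lceil(n/\log n)^{1/3}\rceil$ gives*
$$E\mathcal L(\hat f_k)\le C(\log n/n)^{2/3}.$$

The nondegeneracy assumption holds whenever $\rho$ has full support and $K(x,x)>0$ on $\mathcal X$.

### 2.5 Implementation without Knowledge of the Target

Suppose that $2n$ observations are split into two equal halves. Run OGA on the first half for $\bar k\ge\sqrt n$ steps. Using the second half $\{(y_i',x_i')\}$, choose
$$\hat k\in\arg\min_{0\le k\le\bar k}\Big\{\sum_{i=1}^n(y_i'-\hat f_k(x_i'))^2+64M^2\log(k+2)\Big\}.$$

**Theorem 3.** *The predictor $\hat f_{\hat k}$ satisfies the risk bounds of Theorem 2(i) and Proposition 1 under their respective assumptions. Suppose instead that A2 holds and that $f^*$ lies in a fixed Hölder ball of smoothness $s$ on $Q$.*

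*(i) If A3 holds and $s>p^2-p/2$, then $E\mathcal L(\hat f_{\hat k})\le Cn^{-2s/(2s+p)}$.*

*(ii) If $\bar k=n$, then $E\mathcal L(\hat f_{\hat k})\le C(\log n/n)^{2s/(2s+p)}$ for every $s>0$ and every design.*

The rate in (i) is the classical minimax rate of Stone (1982). It is attained without A1, without knowledge of $s$, and without tuning the bandwidth.

## 3 Concluding Remarks

For the Gaussian kernel and a regular design, Theorem 2 determines the optimal risk under the condition of Xu et al. (2016) up to constants, and shows that OGA attains it in a polylogarithmic number of steps.

We have not removed the logarithm for general kernels, for arbitrary designs, or for $s\le p^2-p/2$. The restriction on $s$ comes from comparing empirical and population norms of polynomials of degree of order $m^p$. The results are asymptotic for fixed $p$ and $\tau$, and they assume exact arithmetic. The small thresholds in (1) may require extended precision in practice.

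## Appendix: Proofs

Lemmas 1–3 collect standard tools. Lemmas 4–6 contain the main argument.

Write $\mathcal L_n(f)=\|\mathbf y-f\|_n^2-\|\mathbf y-f^*\|_n^2$. Truncation increases neither $\mathcal L$ nor $\mathcal L_n$. Let $\|\cdot\|_K$ be the norm of the reproducing kernel Hilbert space $\mathcal H_K$, and $\|\cdot\|_2$ the $L^2$ norm for the uniform probability measure on $Q$.

Since $f_k$ is a projection of $\mathbf y$, both $\|f_k\|_n$ and $\|\mathbf r_k\|_n$ are at most $M$. Let $\delta_j$ be the empirical distance from $g_j$ to $\operatorname{span}\{g_1,\dots,g_{j-1}\}$. When $a_j>0$,
$$a_j\le M\delta_j,\qquad\|\mathbf r_{j-1}\|_n^2-\|\mathbf r_j\|_n^2=a_j^2/\delta_j^2.\tag{2}$$
Moreover, $\prod_{j\le k}\delta_j$ is the product of the singular values of
$$G_k:\mathbb R^k\to(\mathbb R^n,\|\cdot\|_n),\qquad G_k\beta=\sum_{j\le k}\beta_jg_j.$$

### Lemma 1

*Let $k\ge1$ be deterministic, and let $\hat f$ be the truncation of a data dependent combination of at most $k$ atoms. Then $E\mathcal L(\hat f)\le2E\mathcal L_n(\hat f)+Ck\log n/n$.*

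**Proof.** We may assume $k\le n/2$. Let $V$ be a fixed function space of dimension at most $k$, and let $\mathcal L'$ be the empirical excess loss on $n-k$ independent observations. Theorems 9.4, 9.5 and 11.4 of Györfi et al. (2002) give
$$P\{\exists f\in T_MV:\ \mathcal L(f)>2\mathcal L'(f)+t\}\le n^{Ck}e^{-cnt},\qquad t\ge1/n.$$
For each set of $k$ indices, condition on those observations and apply this bound to the span of their kernel sections, using the remaining observations. Replacing $\mathcal L'$ by $\mathcal L_n$ costs at most $Ck/n$. Sum over the at most $n^k$ sets and integrate in $t$. ∎

### Lemma 2

*Assume A2. For large $j$, all $g\in\mathcal H_K$ and all $h\in W_j$,*
$$\operatorname{dist}_\infty(g,W_j)\le j^{-j/3}\|g\|_K,\qquad\|h\|_K\le C^jj^{pj/2}\|h\|_\infty.$$

**Proof.** The functions $w(x)(2/\tau^2)^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_K$ (Steinwart and Christmann (2008), Section 4.4). By Cauchy–Schwarz, the terms of $g$ with $|\alpha|\ge j$ contribute at most
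$$\|g\|_K\Big\{\sum_{i\ge j}(2p/\tau^2)^i/i!\Big\}^{1/2}\le j^{-j/3}\|g\|_K$$
on $Q$. For the second bound, expansion in Chebyshev polynomials shows that the monomial coefficients of $h/w$ have absolute sum at most $C^j\|h\|_\infty$. Each index that occurs satisfies $\alpha!\le j^{pj}$. ∎

### Lemma 3

*Every $U\in\mathcal P_j$ satisfies $\|U\|_\infty\le j^p\|U\|_2$. Under A3, the event*
$$\Omega_j=\{\|U\|_\rho^2\le2\|U\|_n^2\text{ for all }U\in\mathcal P_j\}$$
*fails with probability at most $j^p\exp(-cn/j^{2p})$.*

**Proof.** The squares of the orthonormal tensor Legendre polynomials sum to at most $j^{2p}$ on $Q$. This proves the first claim. It also shows that the squares of an $L^2(\rho)$-orthonormal basis of $\mathcal P_j$ sum to at most $Cj^{2p}$.

Consider $n$ independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. By the matrix Chernoff bound (Tropp (2012), Theorem 1.1), their average has an eigenvalue below $1/2$ with probability at most $de^{-n/(8R)}$. Apply this to the empirical Gram matrix of the basis. ∎

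In the next three lemmas we assume A2 and $m\ge\ell_n$, so $m$ is large. Put $L=6p+30$ and $b=e^{-4p/\tau^2}$. Since $b\le K\le1$ on $Q\times Q$, every atom has $\|g\|_K\le1/b$. Define
$$V=\operatorname{span}\{g_j/w:\ j\le k_m\}.$$
Each $g_j/w$ is a multiple of some $x\mapsto e^{2x_i\cdot x/\tau^2}$. Hence $V$, regarded as a space of functions on $\mathbb R^p$, is translation invariant.

### Lemma 4

*There are deterministic integers $N$ and $\nu$, with $Lm\le N\le Cm^p$ and $1\le\nu\le Cm^{p-1}$, such that for every sample:*

*(a) $k_m<2(Lm)^p$;*

*(b) $\operatorname{dist}_\infty(f_{k_m}/w,\mathcal P_N)\le m^{-3m}$;*

*(c) $V$ has a subspace $V_0$ of codimension at most $\nu$ such that*
$$\operatorname{dist}_\infty(v,\mathcal P_{Lm})\le m^{-3m}\sup_{Q/4}|v|\qquad\text{for all }v\in V_0.$$

**Proof.** (a) Suppose that $k_m\ge k:=2(Lm)^p$. By (1) and (2), $\delta_j\ge\lambda_m/M$ for $j\le k$. We have $\|G_k\|\le\sqrt k$. By Lemma 2, $G_k$ is within $\sqrt k\,m^{-Lm/3}/b$ of an operator of rank at most $k/2$. Comparing the two resulting bounds on the product of its singular values gives
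$$\lambda_m^2/M^2\le k\,m^{-Lm/3}/b.$$
This is false for large $m$, because $L/3=2p+10>2(p+3)$.

(b) Now let $k=k_m$; the case $k=0$ is trivial. Define the $k\times k$ matrix
$$T_{ij}=\frac{\langle\mathbf r_{i-1},g_j\rangle_n}{\langle\mathbf r_{i-1},g_i\rangle_n}.$$
Orthogonality of the residuals makes $T$ upper triangular with unit diagonal. Greedy selection gives $|T_{ij}|\le1$. For $g=\sum_j\beta_jg_j$,
$$\max_i|(T\beta)_i|\le M\|g\|_n/\lambda_m.\tag{3}$$
Back substitution yields $\sum_j|\beta_j|\le2^kM\|g\|_n/\lambda_m$. By (a), $\|f_k\|_K\le m^{Cm^p}$. Lemma 2 proves (b), with $N$ a sufficiently large constant multiple of $m^p$.

(c) The singular values of $T$ are at most $k$ and have product one. The number of them below $m^{-m}$ is therefore at most
$$\frac{k\log k}{m\log m}\le\nu:=\lceil Cm^{p-1}\rceil.$$
Let $V_0$ consist of the functions $v=g/w$ whose coefficient vector $\beta$ lies in the span of the other right singular vectors. For these, (3) gives
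$$\|g\|_K\le b^{-1}\sum_j|\beta_j|\le\frac{km^mM}{b\lambda_m}\|g\|_n\le m^{(p+5)m}\|v\|_\infty.$$
By Lemma 2, some $q\in\mathcal P_{Lm}$ satisfies $\|v-q\|_\infty\le m^{-4m}\|v\|_\infty$.

Chebyshev's growth inequality, applied in each variable, gives $\|q\|_\infty\le8^{pLm}\sup_{Q/4}|q|$. Hence
$$\|v\|_\infty\le8^{pLm}\sup_{Q/4}|v|+(8^{pLm}+1)m^{-4m}\|v\|_\infty.$$
For large $m$ the last term can be absorbed, and $2\cdot8^{pLm}\le m^m$. This proves (c). ∎

For $d\in(0,1/2]^p$, put $Q_d=\prod_i[-1+d_i,1-d_i]$. Call a real function $\phi$ a *$d$-filter* if it is supported in $\prod_i[-d_i,d_i]$ and
$$\int\phi^2\le\frac{\nu}{\prod_id_i},\qquad\int|\phi|\le\sqrt\nu.$$
Write $S_\phi v(x)=\int\phi(t)v(x+t)\,dt$. For $x\in Q_d$, this uses only values of $v$ on $Q$.

### Lemma 5

*For every $v\in V$ and $d\in(0,1/2]^p$, there are a $d$-filter $\phi$ and a $q\in\mathcal P_{Lm}$ such that*
$$|v-S_\phi v-q|\le m^{-3m}(1+\sqrt\nu)\|v\|_\infty\quad\text{on }Q_d.$$

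**Proof.** Let $A=\prod_i[-d_i/2,d_i/2]$. Fix a basis of $V/V_0$. The coordinates of the class of $v(\cdot+t)$ are continuous functions of $t\in A$, and they span a subspace of $L^2(A,dt)$ of dimension at most $\nu$.

Let $\Gamma$ be the reproducing kernel of this subspace. Since $\int_A\Gamma(t,t)\,dt\le\nu$, some $t_0\in A$ has $\Gamma(t_0,t_0)\le\nu/\operatorname{vol}(A)$. The reproducing property gives
$$v_0:=v(\cdot+t_0)-\int_A\Gamma(t_0,t)\,v(\cdot+t)\,dt\ \in\ V_0.$$
Put $\phi(t)=\Gamma(t_0,t+t_0)$ on $A-t_0$ and zero elsewhere. Then $\int\phi^2=\Gamma(t_0,t_0)$, and Cauchy–Schwarz shows that $\phi$ is a $d$-filter. Also $v-S_\phi v=v_0(\cdot-t_0)$.

Since $Q/4+t_0\subset Q_d$, we have $\sup_{Q/4}|v_0|\le(1+\sqrt\nu)\|v\|_\infty$. Apply Lemma 4(c) to $v_0$ and translate the approximating polynomial, noting that $Q_d-t_0\subset Q$. ∎

Let $\mathcal U$ be the set of $U\in\mathcal P_N$ such that, for every $d\in(0,1/2]^p$, some $d$-filter $\phi$ and some $q\in\mathcal P_{Lm}$ satisfy
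$$|U-S_\phi U-q|\le m^{-2m}\quad\text{on }Q_d.\tag{4}$$
This set does not depend on the sample.

### Lemma 6

*Assume also A3. There is a random variable $\Xi\ge0$ with $E\Xi^2\le Cm^p/n$ such that, on $\Omega_N$,*
$$|\langle\varepsilon,wU\rangle_n|\le\Xi\,\|wU\|_n+Cm^{-2m}\qquad\text{for all }U\in\mathcal U.$$

**Proof.** *Step 1: a partition.* Let $J$ be the least integer with $2^{-J}\le N^{-3p}$. Give the interval $[-1/2,1/2]$ the label $1/2$. For $2\le j\le J$, give each component of $\{t:2^{-j}\le1-|t|<2^{1-j}\}$ the label $2^{-j}$.

The products of these intervals are at most $C\log^pm$ disjoint boxes. A box $R$ with label vector $d$ satisfies $R\subset Q_d$ and $\operatorname{vol}(R)\le2^p\prod_id_i$. The remaining boundary layer $R_0\subset Q$ has $\rho(R_0)\le CN^{-3p}$.

For an interval $I$ with label $d_I$, put $n_I=\lceil C_1(m\sqrt{d_I}+\log m)\rceil$, with $C_1$ chosen below. Let $H$ be the span of all functions $1_Rwq_R$, where $R=\prod_iI_i$ is a box and the polynomial $q_R$ has degree less than $n_{I_i}$ in the $i$th variable. Then
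$$\dim H\le\Big(\sum_In_I\Big)^p\le C(m+\log^2m)^p\le Cm^p.$$
Fix $U\in\mathcal U$ and a box $R$ with label $d$, and take $\phi$ and $q$ from (4).

*Step 2: the polynomial part.* By (4) and Lemma 3,
$$\sup_{Q_d}|q|\le(1+\sqrt\nu)N^p\|U\|_2+m^{-2m}.$$
The Bernstein ellipse of parameter $2$ for the side $I_i$ lies within distance $Cd_i$ of an endpoint of $[-1+d_i,1-d_i]$. It is thus inside the Bernstein ellipse of parameter $\exp(C\sqrt{d_i})$ for that interval.

On an ellipse of parameter $\theta$, a polynomial of degree $j$ is bounded by $\theta^j$ times its maximum on the interval. Apply this in the $i$th variable, keeping the others real. It follows that the tensor Chebyshev coefficient of $q$ on $R$ with index $\alpha$ has modulus at most
$$2^p\,2^{-\alpha_i}\exp(CLm\sqrt{d_i})\sup_{Q_d}|q|\qquad\text{for each }i.$$
If $C_1$ is large and $\alpha_i\ge n_{I_i}$, this is at most $2^pm^{-C_1\log2}\sup_{Q_d}|q|$. There are at most $(Lm)^p$ coefficients, and $N,\nu$ are bounded by fixed powers of $m$. For a sufficiently large constant $C_1$, deleting these coefficients therefore leaves a polynomial $q_R$ of the allowed degrees with
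$$|q-q_R|\le N^{-p}\|U\|_2+m^{-2m}\quad\text{on }R.\tag{5}$$

*Step 3: the filtered part.* Let $\hat U(\omega)$, $\omega\in\mathbb Z^p$, be the Fourier coefficients of $U$ on $Q$, and put $\Phi(\omega)=\int\phi(t)e^{\mathrm i\pi\omega\cdot t}dt$. Parseval's identity and Cauchy–Schwarz give
$$\sum_\omega|\hat U(\omega)\Phi(\omega)|\le2^p\{\nu/\operatorname{vol}(R)\}^{1/2}\|U\|_2.\tag{6}$$
On $Q_d$, replacing $U$ by its periodic extension does not change $S_\phi U$. Hence
$$S_\phi U(x)=\sum_\omega\hat U(\omega)\Phi(\omega)e^{\mathrm i\pi\omega\cdot x}\qquad\text{for all }x\in Q_d.$$
Integrate by parts once in each variable with $\omega_i\ne0$. Markov's inequality $\|\partial_iU\|_\infty\le N^2\|U\|_\infty$ and Lemma 3 give
$$|\hat U(\omega)|\le CN^{3p}\|U\|_2\prod_i(1+|\omega_i|)^{-1}.$$
By Cauchy–Schwarz, the terms with $|\omega|_\infty>F$ contribute at most $C(\nu2^{Jp}/F)^{1/2}N^{3p}\|U\|_2$. Taking $F$ to be a sufficiently large fixed power of $m$ makes this at most $N^{-p}\|U\|_2$.

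*Step 4: the noise.* Put $\psi_{R,\omega}=\operatorname{vol}(R)^{-1/2}1_Rw\,e^{\mathrm i\pi\omega\cdot x}$ for $|\omega|_\infty\le F$. These form a deterministic family of at most $m^C$ functions. By (4)–(6) and the tail bound,
$$wU=g+\sum_{R,\omega}c_{R,\omega}\psi_{R,\omega}+\eta,$$
where $g\in H$ and
$$\sum_{R,\omega}|c_{R,\omega}|\le C\sqrt\nu\,(\log m)^p\|U\|_2,\qquad\|\eta\|_n\le(2N^{-p}+N^p\|1_{R_0}\|_n)\|U\|_2+2m^{-2m}.$$
Here $\eta=wU$ on $R_0$, where it is bounded by Lemma 3.

Let $\zeta$ be the empirical projection of $\varepsilon$ onto $W_N$, and let $\Pi$ be the empirical projection onto $H$. Extending the inner product bilinearly to complex functions, we have
$$\langle\varepsilon,wU\rangle_n=\langle\Pi\zeta,wU\rangle_n+\Big\langle(I-\Pi)\zeta,\ \sum c_{R,\omega}\psi_{R,\omega}+\eta\Big\rangle_n.$$
On $\Omega_N$ we have $\|U\|_2\le C\|wU\|_n$, and always $\|\zeta\|_n\le2M$. The asserted inequality thus holds with
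$$\Xi=\|\Pi\zeta\|_n+C\sqrt\nu\,(\log m)^p\max_{R,\omega}|\langle(I-\Pi)\zeta,\psi_{R,\omega}\rangle_n|+C\|\zeta\|_n\big(N^{-p}+N^p\|1_{R_0}\|_n\big).$$

Condition on the design. Both projections are then fixed, and the $\varepsilon_i$ are independent, centered and bounded. The conditional means of $\|\Pi\zeta\|_n^2$ and $\|\zeta\|_n^2$ are at most $M^2\dim H/n$ and $M^2N^p/n$. By Hoeffding's inequality and a union bound, the squared maximum has conditional mean at most $Cn^{-1}(\log m)\max\|\psi_{R,\omega}\|_n^2$.

Finally, $E\|1_{R_0}\|_n^2\le CN^{-3p}$ and
$$E\max\|\psi_{R,\omega}\|_n^2\le\sum_R\rho(R)/\operatorname{vol}(R)\le C\log^pm.$$
Therefore
$$E\Xi^2\le\frac Cn\{m^p+m^{p-1}(\log m)^{3p+1}+1\}\le\frac{Cm^p}n.\qquad∎$$

### Proof of Theorem 1

The bound on $k_m$ is Lemma 4(a). Write $f=f_{k_m}$ and $\mathbf r=\mathbf r_{k_m}$, and let $h$ attain $e_m$.

Put $g=n^{-1}\sum_i\mathbf r(x_i)K_{x_i}$. Since $\|K_{x_i}\|_n\le1$, rule (1) implies
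$$\|g\|_K^2=\frac1n\sum_i\mathbf r(x_i)\langle\mathbf r,K_{x_i}\rangle_n\le M\lambda_m.$$
The reproducing property and Lemma 2 give
$$|\langle\mathbf r,h\rangle_n|=|\langle g,h\rangle_K|\le C^mm^{pm/2}\lambda_m^{1/2}\le m^{-m}\le1/n.\tag{7}$$

(i) Since $\langle\mathbf r,f\rangle_n=0$,
$$\|\mathbf y-h\|_n^2=\|\mathbf r\|_n^2+\|f-h\|_n^2-2\langle\mathbf r,h\rangle_n.$$
Thus $\mathcal L_n(T_Mf)\le\mathcal L_n(h)+2/n$. As $E\mathcal L_n(h)=e_m^2$, Lemma 1 proves (i).

(ii) We have $N^{2p}\le Cn/\log^2n$, so $P(\Omega_N^c)\le n^{-2}$ by Lemma 3. Work on $\Omega_N$.

By Lemma 4(b), $v=f/w$ is uniformly within $m^{-3m}$ of some $U_0\in\mathcal P_N$. Since $\|f\|_n\le M$, we get $\|U_0\|_2\le C$, and hence $\|v\|_\infty\le CN^p$.

Put $U=U_0-h/w$. Every $S_\phi$ maps $\mathcal P_m$ into itself. Lemma 5 applied to $v$ therefore gives (4) for $U$, with error at most
$$m^{-3m}(1+\sqrt\nu)(CN^p+1)\le m^{-2m}.$$
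Hence $U\in\mathcal U$.

Let $u=f-h$, so that $\|u-wU\|_\infty\le m^{-3m}$. By (7) and Lemma 6,
$$\begin{aligned}\|u\|_n^2&=\langle\varepsilon,u\rangle_n+\langle f^*-h,u\rangle_n+\langle\mathbf r,h\rangle_n\\&\le(\Xi+\|f^*-h\|_n)\|u\|_n+\Xi m^{-3m}+C/n.\end{aligned}$$
Consequently $\|u\|_n^2\le C(\Xi^2+\|f^*-h\|_n^2+1/n)$. Applying the inequality that defines $\Omega_N$ to $U$ gives $\|u\|_\rho\le C(\|u\|_n+m^{-3m})$.

Now $\mathcal L(T_Mf)\le2\|u\|_\rho^2+2e_m^2$ on $\Omega_N$, and $\mathcal L(T_Mf)\le4M^2$ always. Taking expectations proves (ii). ∎

### Proof of Theorem 2

(i) Take any realization of the function $h'$ in A1. It satisfies $\|h'\|_\infty\le\|h'\|_K\le B/b$. For $m=2\ell_n$, Lemma 2 gives an $h\in W_m$ with
$$\|h-h'\|_\infty\le Cm^{-m/3}\le Cn^{-1/2}.$$
In particular, $\|h\|_\infty\le2^mM$ for large $n$. Hence $e_m^2\le C/n$. Since $m^{2p^2}\le n/\log^2n$ for large $n$, Theorem 1 gives both bounds.

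(ii) *A family of targets.* Put $m=\lfloor\ell_n/(10p)\rfloor$. Since $(\ell_n-1)^{\ell_n-1}<n$, we have $m^{2pm}\le n^{1/4}$. Lemmas 2 and 3 give $\|h\|_K\le m^{pm}\|h\|_\rho$ on $W_m$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the integral operator of $K$ on $L^2(\rho)$, with continuous orthonormal eigenfunctions $\varphi_j$. The $\mu_j$ are the squared singular values of the embedding $\mathcal H_K\to L^2(\rho)$. The min–max principle therefore gives $\mu_j\ge n^{-1/4}$ for $j\le m^p$.

For $\sigma\in\{-1,1\}^{m^p}$ and $\gamma=M/(2\pi\sqrt n)$, define
$$f_\sigma=\gamma\sum_{j\le m^p}\sigma_j\varphi_j,\qquad u_\sigma=\gamma\sum_{j\le m^p}\sigma_j\varphi_j/\mu_j.$$
Then $f_\sigma(x)=\int K_xu_\sigma\,d\rho$, and
$$\|f_\sigma\|_\infty\le\|u_\sigma\|_\rho\le\gamma m^{p/2}n^{1/4}\to0.$$

*Verification of A1.* Let $j=\lceil\log n\rceil$. The event $\Omega_j$ has probability at least $1-n^{-2}$. On it, the functional $h\mapsto\int hu_\sigma\,d\rho$ has norm at most $C\|u_\sigma\|_\rho$ on $(W_j,\|\cdot\|_n)$. It can thus be written as $\langle h,u'\rangle_n$ with $\|u'\|_n\le C\|u_\sigma\|_\rho$.

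Put $h'=n^{-1}\sum_iu'(x_i)K_{x_i}$. Then $\|h'\|_{\ell_1}\le\|u'\|_n\le B$ for large $n$. Approximating $K_x$ from $W_j$ by Lemma 2 gives, for all $x\in Q$,
$$|f_\sigma(x)-h'(x)|\le j^{-j/3}(\|u_\sigma\|_\rho+\|u'\|_n)\le Bn^{-r}.$$
So every $f_\sigma$ satisfies A1.

*Testing.* Let $Y=f_\sigma(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ and has density $(2/M)\cos^2(\pi t/M)$ on $[-M/2,M/2]$. Then $|Y|\le M$ for large $n$.

The square root of this density is absolutely continuous on $\mathbb R$, and its derivative has $L^2$ norm $\pi/M$. If $\sigma$ and $\sigma'$ differ in one coordinate, the two sample laws therefore satisfy
$$\int(\sqrt{dP_\sigma}-\sqrt{dP_{\sigma'}})^2\le n(\pi/M)^2\,4\gamma^2=1.$$
By Assouad's lemma (Tsybakov (2009), Theorem 2.12), every estimator of $\sigma$ has worst-case expected Hamming error at least $cm^p$.

Given $\tilde f$, estimate $\sigma_j$ by the sign of $\int\tilde f\varphi_j\,d\rho$. By Bessel's inequality, each wrong sign contributes at least $\gamma^2$ to $\mathcal L(\tilde f)$. The maximal risk is thus at least $c\gamma^2m^p\ge c'\ell_n^p/n$. ∎

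### Proof of Proposition 1

Let $\kappa=\sup_xK(x,x)$ and $b_0=\inf_x\|K_x\|_\rho$. The family $\{K_x^2\}$ is compact in $C(\mathcal X)$. Hoeffding's inequality on a finite net shows that $\inf_x\|K_x\|_n\ge b_0/2$ with probability at least $1-Ce^{-cn}$. Fix a design for which this and the event in A1 hold, and fix a corresponding $h'$.

Following Siegel and Xu (2022), put $\Delta_j=\|\mathbf r_j\|_n^2-\|\mathbf y-h'\|_n^2$. This sequence is nonincreasing. From
$$\|\mathbf r_{j-1}\|_n^2=\langle\mathbf r_{j-1},\mathbf y\rangle_n\le Ba_j+\tfrac12\|\mathbf r_{j-1}\|_n^2+\tfrac12\|\mathbf y-h'\|_n^2$$
we obtain $\Delta_{j-1}\le2Ba_j$. If $\Delta_k>0$, then (2) gives
$$\Delta_j^{-1}-\Delta_{j-1}^{-1}\ge(4B^2\delta_j^2)^{-1},\qquad j\le k.$$

The operator $G_k$ factors through $\mathcal H_K$. The synthesis map $\mathbb R^k\to\mathcal H_K$ has Hilbert–Schmidt norm at most $2\sqrt{k\kappa}/b_0$, and the sampling map has Hilbert–Schmidt norm at most $\sqrt\kappa$. So the singular values of $G_k$ sum to at most $2\kappa\sqrt k/b_0$. Two applications of the arithmetic–geometric mean inequality give
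$$\sum_{j\le k}\delta_j^{-2}\ge k\Big(\prod_{j\le k}\delta_j\Big)^{-2/k}\ge\frac{b_0^2k^2}{4\kappa^2}.$$
Hence $\Delta_k\le C/k^2$ in all cases.

Given the design, $\mathcal L_n(h')$ has mean at most $B^2/n$. The excluded designs contribute at most $C/n$. Lemma 1 now yields
$$E\mathcal L(\hat f_k)\le C(k^{-2}+k\log n/n),$$
and the choice of $k$ completes the proof. ∎

### Proof of Theorem 3

Condition on the training half. Put $Z_k=(Y-\hat f_k(X))^2-(Y-f^*(X))^2$, and let $\bar Z_k$ be its validation average. We have $|Z_k|\le4M^2$, $EZ_k=\mathcal L(\hat f_k)$ and $EZ_k^2\le16M^2\mathcal L(\hat f_k)$.

With $\theta=1/(32M^2)$, the inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives $Ee^{-\theta Z_k}\le e^{-\theta\mathcal L(\hat f_k)/2}$. Writing $\operatorname{pen}(k)=64M^2\log(k+2)/n$, we obtain
$$E\exp\Big[n\theta\max_k\{\tfrac12\mathcal L(\hat f_k)-\bar Z_k-\operatorname{pen}(k)\}\Big]\le\sum_{k\ge0}(k+2)^{-2}<1.$$
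Jensen's inequality and the definition of $\hat k$ give
$$E\{\mathcal L(\hat f_{\hat k})\mid z\}\le2\min_{k\le\bar k}\{\mathcal L(\hat f_k)+\operatorname{pen}(k)\}.\tag{8}$$
The stopping indices in Theorem 2 and Proposition 1 are at most $\sqrt n$, and their penalties are dominated by the stated rates. This proves the first assertion.

If $f^*$ lies in a Hölder ball of smoothness $s$, so does $f^*/w$, with a different radius. Jackson's theorem gives $\operatorname{dist}_\infty(f^*/w,\mathcal P_m)\le Cm^{-s}$. Thus $e_m\le Cm^{-s}$ for large $m$.

For (i), take $m=\lceil n^{1/(2s+p)}\rceil$. Since $2s+p>2p^2$, we have $m^{2p^2}\le n/\log^2n$ and $k_m\le Cm^p\le\sqrt n$ for large $n$. Also $\operatorname{pen}(k_m)\le Cm^p/n$. Theorem 1(ii) and (8) prove the claim.

For (ii), take $m=\lceil(n/\log n)^{1/(2s+p)}\rceil$, note that $k_m\le n$, and use Theorem 1(i) with (8). ∎
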